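\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{policy}{Policy}

\begin{document}
\title{Robust Functional Sequential Treatment Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

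\begin{abstract}
A policy maker assigns $n$ subjects, one at a time, to $K$ treatments, which she ranks by a functional of the outcome distribution. Kock, Preinerstorfer and Veliyev showed that expected regret of order $C\sqrt{Kn}$ is attainable if outcomes are i.i.d.\ and the functional has a known Lipschitz constant~$C$. We remove both requirements. Outcomes may drift, be contaminated, or react to earlier assignments. If $\Gamma_n$ denotes the cumulative Kolmogorov distance between their conditional distributions and the distributions of interest, a new policy has expected regret at most $15C(\sqrt{Kn}+2\E[\Gamma_n])$, without being told $C$, $\Gamma_n$ or $n$. The same policy adapts to any modulus of continuity. Lower bounds show that both terms have the optimal order for every $K$, and that neither Lipschitz continuity nor randomization can be dispensed with in such a guarantee. For rank-dependent welfare measures we determine minimax regret up to universal constants at every level of perturbation.
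\end{abstract}

\section{Introduction}

Treatment programs are often judged by a quantile, a poverty index or an inequality-adjusted welfare measure. \cite{KPV}, henceforth KPV, developed a minimax theory for such targets when subjects arrive sequentially. Their main result (Theorem~4.3 in KPV) bounds the expected regret of the F-aMOSS policy by a multiple of $C\sqrt{Kn}$. Here $K$ is the number of treatments, $n$ the number of subjects, and $C$ a Lipschitz constant of the functional with respect to the supremum distance between distribution functions. Their Theorem~4.2 shows that the rate in $n$ is optimal for $K=2$. The upper bound rests on two requirements:
\begin{itemize}
\item The potential outcomes are exactly i.i.d.\ across subjects.
\item The constant $C$ is finite and known to the policy maker.
\end{itemize}
The first rules out start-up problems, misreporting and spillovers from earlier assignments. The second asks, in the case of a quantile, for a known lower bound on the unknown densities. The first requirement matters a great deal: tampering with a vanishing fraction of the outcomes makes the regret of F-aMOSS linear in $n$ (cf.~Proposition~\ref{prop:det}).

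Other work on nonlinear targets includes \cite{cassel}, who treat general risk criteria, and \cite{tamkin} and \cite{liang}, who obtain indices by optimizing a risk measure over a confidence band. \cite{wang} find the minimax rate for conditional value at risk up to logarithmic factors. \cite{changtan} and \cite{chang} establish pointwise asymptotic optimality of Thompson sampling for continuous functionals. These bandit results all concern i.i.d.\ outcomes. \cite{altschuler} allow for contamination when comparing medians, but their aim is to identify the best treatment, and not to control cumulative regret.

For the \emph{mean}, departures from the i.i.d.\ model are well understood. Policies for adversarial bandits (\citealp{audibert}; \citealp{zimmert}) have regret of order $\sqrt{Kn}$ plus the total amount of corruption. They use that a single outcome is an unbiased estimate of the target, which can only be the case for affine functionals. The policies of \cite{lykouris} and \cite{gupta} are built on concentration inequalities instead. They too are stated for the mean, and their bounds contain logarithmic factors and multiply the amount of corruption by $K$. We are not aware of a result that attains the optimal additive bound for a nonlinear functional.

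Our \emph{first contribution} is such a result for all functionals covered by KPV (cf.~Theorem~\ref{thm:upper}). Let $\Gamma_n$ be the sum, over subjects, of the distance between the conditional outcome distributions and the distributions of interest. We construct a policy, the F-Ladder policy, with expected regret at most
\[
15\,C\big(\sqrt{Kn}+2\,\E[\Gamma_n]\big)
\]
for every outcome process. It uses none of $C$, $\Gamma_n$ and $n$. In the i.i.d.\ case $\Gamma_n=0$, and the theorem of KPV is recovered with a smaller constant. The result extends, for the same policy, to functionals that are not Lipschitz continuous.

Our \emph{second contribution} is to show that this guarantee is optimal (cf.~Theorem~\ref{thm:lower}). Under the assumptions of KPV's lower bound, minimax regret subject to $\E[\Gamma_n]\le\gamma$ has order $\min(n,\sqrt{Kn}+\gamma)$ for all $n\ge K\ge2$. If the distributions are unrestricted and $\gamma\ge\sqrt{Kn}$, the F-Ladder policy is within a factor $50$ of minimax regret for \emph{every} bounded functional (cf.~Corollary~\ref{cor:univ}). In Section~\ref{sec:rank} we obtain the exact order for all $\gamma\ge0$ and all rank-dependent welfare measures.

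The policy stores the outcomes of a treatment in separate records, according to the probability with which that treatment was being assigned. It reads the records for small probabilities optimistically and those for large probabilities pessimistically, and it chooses assignment probabilities at which all treatments look equally good. Several ingredients have precedents. Estimates that are updated at geometrically spaced rates appear in \cite{lykouris}, old observations are discarded in \cite{gupta}, and we take optimization over a confidence band from \cite{tamkin} and \cite{liang}. The new elements are the link between a record and a treatment's own assignment probability, and the change from optimism to pessimism. The former keeps $K$ out of the second term of the bound, and the latter keeps logarithms out of the first. All proofs are in the appendices.

\section{Setting and assumptions}\label{sec:setting}

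Let $D_{cdf}([a,b])$ be the set of cumulative distribution functions (cdfs) of distributions on $[a,b]$, equipped with the supremum distance $\|\cdot\|_\infty$. There are $K\ge2$ treatments, and subject $t\in\N$ has potential outcomes $Y_t=(Y_{1,t},\ldots,Y_{K,t})\in[a,b]^K$. Only the outcome of the assigned treatment is observed. A \emph{policy} $\pi$ chooses the assignment $\pi_t$ as a (universally) measurable function of the outcomes observed so far and of randomization variables $G_1,\ldots,G_t$. It may depend on the horizon $n$, and is called \emph{anytime} if it does not.

We suppose that $(Y_t,G_t)$ is adapted to a complete filtration $(\mathcal F_t)_{t\ge0}$, and that $G_t$ is uniform on $(0,1)$ and independent of $\sigma(\mathcal F_{t-1},Y_t)$. \emph{Nothing else is assumed about the outcome process.} In particular, $Y_t$ may depend on all earlier outcomes and assignments.

The policy maker cares about unknown \emph{reference cdfs} $F^1,\ldots,F^K\in D_{cdf}([a,b])$, which describe the treatments under undisturbed conditions, and compares them through a functional $\T:D_{cdf}([a,b])\to\R$. Regret is defined as in KPV:
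\[
R_n(\pi)=\sum_{t=1}^n\Delta_{\pi_t},\qquad \Delta_i:=\max_{j}\T(F^j)-\T(F^i).
\]
Let $F^i_t$ be a regular conditional cdf of $Y_{i,t}$ given $\mathcal F_{t-1}$. We measure the departure from the reference cdfs by
\[
c_t:=\max_i\|F_t^i-F^i\|_\infty\qquad\text{and}\qquad\Gamma_n:=\sum_{t=1}^nc_t .
\]
In the model of KPV one has $\Gamma_n=0$. Given $\mathscr D\subseteq D_{cdf}([a,b])$ and $\gamma\ge0$, \emph{minimax regret} is
\[
R^*_{n,K}(\gamma):=\inf_\pi\,\sup\,\E[R_n(\pi)].
\]
The supremum extends over all $F^1,\ldots,F^K\in\mathscr D$ and all outcome processes with $\E[\Gamma_n]\le\gamma$. The policies in the infimum may use $n$, $\gamma$ and $\mathscr D$.

Our upper bound needs only the following condition, the second half of which is Assumption~2.6 in KPV.

\begin{assumption}\label{as:meas}
$\T$ is bounded, and for each $m\in\N$ its value at the empirical cdf of $x_1,\ldots,x_m$ is a Borel function of $(x_1,\ldots,x_m)\in[a,b]^m$.
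\end{assumption}

\begin{definition}
A concave non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ is a \emph{modulus} of $\T$ at $F^1,\ldots,F^K$ if
\[
|\T(F^i)-\T(G)|\le\omega(\|F^i-G\|_\infty)\quad\text{for all } i \text{ and all } G\in D_{cdf}([a,b]).
\]
\end{definition}

We do not require $\omega(0)=0$, so every bounded functional has a modulus. The main condition in KPV (their Assumption~2.2) is that a linear one is available.

\begin{assumption}\label{as:lip}
There is a $C>0$ such that $|\T(F)-\T(G)|\le C\|F-G\|_\infty$ whenever $F\in\mathscr D$ and $G\in D_{cdf}([a,b])$.
\end{assumption}

KPV verify this for quantiles, trimmed means, and a long list of inequality, welfare and poverty measures. It implies that $\T$ is bounded.

\subsection{Outcome processes for which $\Gamma_n$ is small}

In the first two examples, $Y_t'$ is independent of $\mathcal F_{t-1}$ and has marginal cdfs $F^1,\ldots,F^K$.

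\begin{example}[Contamination]
Suppose that an adversary, who knows the policy, the past and $Y_t'$, replaces $Y_t'$ by $Y_t$. Then $c_t\le\P(Y_t\ne Y_t'\mid\mathcal F_{t-1})$. Hence $\E[\Gamma_n]$ is at most the expected number of subjects whose potential outcomes are altered.
\end{example}

\begin{example}[Rounding and spillovers]
If $|Y_{i,t}-Y'_{i,t}|\le\eta_t$ for constants $\eta_t$, and the $F^i$ have densities bounded by $f$, then $\Gamma_n\le f\sum_{t\le n}\eta_t$. Here \emph{every} outcome may be altered, and the total variation distance between $F^i_t$ and $F^i$ may equal one.
\end{example}

\begin{example}[A finite population]\label{ex:finite}
Let $n$ arbitrary fixed vectors of potential outcomes arrive in uniformly random order, and let $F^i$ be the population cdf under treatment $i$. Then $F_t^i$ is the empirical cdf of the $m=n-t+1$ remaining subjects, who form a sample drawn without replacement. Drawing with replacement can only increase the expectation of a convex function of the sample sum \citep[Proposition~A.1.9]{vdvw}. The Dvoretzky-Kiefer-Wolfowitz-Massart inequality therefore gives
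\[
m\,\E[c_t^2]\le\int_0^\infty\min(1,2Ke^{-2y})\,dy=\tfrac12\log(2eK).
\]
It follows that $\E[\Gamma_n]\le\sqrt{2n\log(2eK)}\le2\sqrt{Kn}$.
\end{example}

\subsection{Further notation}

We write $x^+=\max(x,0)$. By $\mathscr E$ we denote the set of empirical cdfs of finite samples from $[a,b]$. This set is closed under mixtures with rational weights. It is also dense in $D_{cdf}([a,b])$, because the empirical cdf of the $j/k$-quantiles of $F$, $j=1,\ldots,k$, equals $\lfloor kF\rfloor/k$. The Hellinger distance is given by $d_H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$.

\section{The F-Ladder policy and its regret bound}\label{sec:upper}

Each treatment has a ladder with rungs $\ell\in\mathbb Z$. With rung $\ell$ we associate the numbers
\[
q_\ell:=\frac{4^\ell}{K}\qquad\text{and}\qquad
\beta_\ell:=\begin{cases}\sqrt{1-\ell}&\text{if }\ell\le0,\\-\sqrt{\ell}&\text{if }\ell\ge1.\end{cases}
\]
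For each pair $(i,\ell)$ the policy keeps a \emph{record}, that is, a list of outcomes of treatment $i$. All records are initially empty. An empty record has \emph{index} $I_{i,\ell}=+\infty$ if $\ell\le0$, and $I_{i,\ell}=-\infty$ if $\ell\ge1$. If a record has $s\ge1$ entries, let $\hat F_s$ be the empirical cdf of the latest $m_s:=\lceil s/2\rceil$ of them, and set
\begin{equation}\label{eq:index}
I_{i,\ell}:=\begin{cases}\sup_{G\in\mathscr B}\T(G)&\text{if }\ell\le0,\\ \inf_{G\in\mathscr B}\T(G)&\text{if }\ell\ge1,\end{cases}
\qquad\mathscr B:=\Big\{G\in\mathscr E:\|G-\hat F_s\|_\infty\le\frac{|\beta_\ell|}{\sqrt{m_s}}\Big\}.
\end{equation}
Under Assumption~\ref{as:meas} this is a universally measurable function of the record.\footnote{The set on which the supremum exceeds a given number is a countable union of projections of Borel sets, and hence analytic. The infimum is treated in the same way.}

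\begin{policy}[F-Ladder policy $\bar\pi$]\label{pol}
For each subject $t=1,2,\ldots$ do the following.
\begin{enumerate}
\item Let $L\le-1$ be the largest integer such that all records on rungs $\ell\le L$ are empty. Set $u_i=L$ for every $i$.
\item While $\sum_iq_{u_i}<1$, increase $u_j$ by one, where $j=\min\argmax_i I_{i,u_i+1}$.
\item Set $p_i=q_{u_i}$ for every treatment except the one raised last, which receives the remaining probability.
\item For every $i$, let $v_i$ be the lowest rung that minimizes $I_{i,\ell}$ subject to $\ell\ge L$ and $q_{\ell-1}\le p_i$.
\item Using $G_t$, assign treatment $i$ with probability $p_i$ and append the outcome to record $(i,u_i)$. If $v_i\ne u_i$, append it also to record $(i,v_i)$ with probability $q_{v_i-1}/p_i$, again using $G_t$.
\end{enumerate}
\end{policy}

Record $(i,u_i)$ holds the evidence that treatment $i$ deserves probability $p_i$, and record $(i,v_i)$ holds the evidence that it deserves no more. Both are re-examined continually, at a rate comparable to the one at which they were collected. Thus, misleading evidence disappears in about the time it took to plant it. The policy is anytime and has no tuning parameter.

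\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:meas} hold. For all reference cdfs, every modulus $\omega$ of $\T$ at these cdfs, and every outcome process, the F-Ladder policy satisfies
\begin{equation}\label{eq:mod}
\E[R_n(\bar\pi)]\le15\,n\,\omega\bigg(\sqrt{\frac Kn}+\frac{2\,\E[\Gamma_n]}{n}\bigg)\quad\text{for every }n\in\N.
\end{equation}
In particular, if Assumption~\ref{as:lip} holds and $F^1,\ldots,F^K\in\mathscr D$, then
\begin{equation}\label{eq:lip}
\E[R_n(\bar\pi)]\le15\,C\big(\sqrt{Kn}+2\,\E[\Gamma_n]\big)\quad\text{for every }n\in\N.
\end{equation}
\end{theorem}

For $\Gamma_n=0$, the bound \eqref{eq:lip} is that of Theorem~4.3 in KPV with a smaller constant.\footnote{Their constant is $(4.83+6.66\,d(\beta)+\sqrt{2\beta})\sqrt\pi$, where $\beta>1/4$ is a tuning parameter and $d(\beta)>1/2$. It always exceeds $15.7$, and is about $32.5$ at the value of $\beta$ for which they evaluate it.} The order $\sqrt{Kn}$ is retained as long as $\E[\Gamma_n]=O(\sqrt{Kn})$. By Example~\ref{ex:finite} this includes fixed populations that arrive in random order.

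Since the policy does not use $\mathscr D$ or $C$, the bound holds with the best constant at the actual reference cdfs. For a quantile this is at most $1/r$, where $r$ is the unknown infimum of the densities on $[a,b]$. A functional outside the scope of KPV is $\int_0^1(1-F(x))^\nu dx$ on $\mathscr D=D_{cdf}([0,1])$ with $0<\nu<1$. For it, \eqref{eq:mod} applies with $\omega(x)=x^\nu$.

\begin{remark}[A simpler index]\label{rem:simple}
If $C$ is known, \eqref{eq:lip} remains valid when \eqref{eq:index} is replaced by $I_{i,\ell}=\T(\hat F_s)+C\beta_\ell/\sqrt{m_s}$. The resulting policy is Borel measurable and needs at most two evaluations of $\T$ per subject.
\end{remark}

\begin{remark}[A moving benchmark]
If the perturbations are real changes in the subjects, one may prefer the regret $\sum_{t\le n}[\max_i\T(F_t^i)-\T(F_t^{\pi_t})]$. Under the conditions of \eqref{eq:lip} it differs from $R_n(\pi)$ by at most $2C\Gamma_n$, and so obeys a bound of the same form.
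\end{remark}

\section{Lower bounds}\label{sec:lower}

The next theorem places no condition on $\T$. Its first part is the usual modulus argument of robust statistics, cf.~\cite{donoho}, and its second part follows the pattern of the lower bound of \cite{auer}.

\begin{theorem}\label{thm:lower}
Let $n\in\N$ and $\gamma\ge0$. Then the following statements hold:
\begin{enumerate}
\item If $F,G\in\mathscr D$ and $\|F-G\|_\infty\le2\gamma/n$, then $R^*_{n,K}(\gamma)\ge n|\T(F)-\T(G)|/2$.
\item If $F,G\in\mathscr D$ and $d_H(F,G)\le\sqrt{K/n}/8$, then $R^*_{n,K}(\gamma)\ge n|\T(F)-\T(G)|/24$.
\item If $\mathscr D$ contains the line segment joining $H_1$ and $H_2$, and $n\ge K$, then
\[
R^*_{n,K}(\gamma)\ge\frac{|\T(H_1)-\T(H_2)|}{338}\,\min\big(n,\sqrt{Kn}+\gamma\big).
\]
\end{enumerate}
\end{theorem}

Theorem~4.2 in KPV corresponds to $K=2$ and $\gamma=0$ in the third part. Under their conditions, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that minimax regret has order $\min(n,\sqrt{Kn}+\gamma)$. Knowledge of $n$ and $\gamma$ would therefore not improve the rate.

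Once the average perturbation reaches the size $\sqrt{K/n}$ of the sampling error, the dependence on the functional is optimal as well. Let
\[
\omega_\T(x):=\sup\big\{|\T(F)-\T(G)|:F,G\in D_{cdf}([a,b]),\ \|F-G\|_\infty\le x\big\}.
\]

\begin{corollary}\label{cor:univ}
Let Assumption~\ref{as:meas} hold, and let $\mathscr D=D_{cdf}([a,b])$.
\begin{enumerate}
\item For all $n$, $K$ and $\gamma\ge\sqrt{Kn}$, with the supremum as in the definition of $R^*_{n,K}(\gamma)$,
\[
\tfrac12\,n\,\omega_\T(2\gamma/n)\le R^*_{n,K}(\gamma)\le\sup\E[R_n(\bar\pi)]\le25\,n\,\omega_\T(2\gamma/n).
\]
\item There is an $A<\infty$ such that $R^*_{n,K}(\gamma)\le A(\sqrt{Kn}+\gamma)$ for all $n$, $K$ and $\gamma$ if and only if Assumption~\ref{as:lip} holds.
\end{enumerate}
\end{corollary}

The F-UCB and F-aMOSS policies of KPV do not randomize. For this reason alone they cannot satisfy \eqref{eq:lip}, as an attack in the spirit of \cite{jun} shows.

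\begin{proposition}\label{prop:det}
Let $\T(G)<\T(H)<\T(F)$, and let $\pi$ be a policy that does not use the randomization variables. Let $M_n$ be its expected number of assignments to Treatment~1 when outcomes are i.i.d.\ with cdfs $G,H,\ldots,H$. Then there is an outcome process such that, for the reference cdfs $F,H,\ldots,H$,
\[
\E[\Gamma_n]\le M_n\qquad\text{and}\qquad\E[R_n(\pi)]=(\T(F)-\T(H))(n-M_n).
\]
\end{proposition}

Under Assumption~\ref{as:lip}, three such cdfs exist on any line segment in $\mathscr D$ along which $\T$ is not constant. The bounds in KPV then give $M_n=O(\sqrt n)$ for F-aMOSS and $M_n=O(\log n)$ for F-UCB. Both policies thus have linear regret at a level of perturbation at which the F-Ladder policy still has regret $O(\sqrt n)$.

\section{Rank-dependent welfare measures}\label{sec:rank}

For $\gamma<\sqrt{Kn}$ the dependence of \eqref{eq:mod} on $\T$ need not be sharp, because a functional can be less sensitive to sampling error than to perturbations. We separate the two effects for functionals of the form
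\begin{equation}\label{eq:rank}
\T(F)=\int_0^1g(F(x))\,dx,\qquad g:[0,1]\to\R\text{ continuous}.
\end{equation}
This family includes trimmed means and the Gini-welfare measure, for which $g(p)=(1-p)^2$. Let $\omega_1$ be the ordinary modulus of continuity of $\vartheta\mapsto g(\sin^2\vartheta)$ on $[0,\pi/2]$, and let $\omega_2$ be that of $g$.

\begin{theorem}\label{thm:rank}
Let $\T$ be as in \eqref{eq:rank} and $\mathscr D=D_{cdf}([0,1])$. For all $n$, $K$ and $\gamma\ge0$,
\[
\frac n{194}\Big[\omega_1\big(\sqrt{K/n}\big)+\omega_2(\gamma/n)\Big]\le R^*_{n,K}(\gamma)\le32\,n\Big[\omega_1\big(\sqrt{K/n}\big)+\omega_2(\gamma/n)\Big].
\]
The upper bound is attained by Policy~\ref{pol} with an index that may depend on $n$, but not on $\gamma$.
\end{theorem}

\begin{example}
The mean outcome of the poorest fraction $\tau\in(0,1]$ of the population, or conditional value at risk, corresponds to $g(p)=(1-p/\tau)^+$. Here $\omega_2(x)=\min(1,x/\tau)$. The function $g(\sin^2\vartheta)$ is $2/\sqrt\tau$-Lipschitz, and falls from one to zero on an interval of length at most $\pi\sqrt\tau/2$. Hence $\omega_1(x)$ has order $\min(1,x/\sqrt\tau)$. Up to universal constants, minimax regret therefore equals
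\[
\min\big(n,\ \sqrt{Kn/\tau}+\gamma/\tau\big).
\]
\cite{wang} obtained the case $\gamma=0$ up to logarithmic factors.
\end{example}

\section{Conclusion}

The minimax rate for sequential treatment allocation with a functional target requires neither i.i.d.\ outcomes nor knowledge of a Lipschitz constant. A single policy attains it and pays, up to a constant, the smallest possible price for perturbations of unknown size. Our measure $\Gamma_n$ gives no credit for perturbations that cancel over time, as they may under strong serial dependence. Optimal guarantees for such processes, and optimal numerical constants, are not settled here.

\begin{thebibliography}{99}\small
\bibitem[Altschuler et al.(2019)]{altschuler} Altschuler, J., V.-E. Brunel, and A. Malek (2019): ``Best arm identification for contaminated bandits,'' \emph{Journal of Machine Learning Research}, 20(91).
\bibitem[Audibert and Bubeck(2009)]{audibert} Audibert, J.-Y. and S. Bubeck (2009): ``Minimax policies for adversarial and stochastic bandits,'' \emph{Conference on Learning Theory}.
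\bibitem[Auer et al.(2002)]{auer} Auer, P., N. Cesa-Bianchi, Y. Freund, and R. E. Schapire (2002): ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM Journal on Computing}, 32, 48--77.
\bibitem[Cassel et al.(2018)]{cassel} Cassel, A., S. Mannor, and A. Zeevi (2018): ``A general approach to multi-armed bandits under risk criteria,'' \emph{Conference on Learning Theory}.
\bibitem[Chang(2026)]{chang} Chang, J. Q. L. (2026): ``Asymptotic optimality of Thompson sampling for risk-averse bandits with sub-Gaussian rewards,'' arXiv:2606.09191.
\bibitem[Chang and Tan(2022)]{changtan} Chang, J. Q. L. and V. Y. F. Tan (2022): ``A unifying theory of Thompson sampling for continuous risk-averse bandits,'' arXiv:2108.11345.
\bibitem[Donoho and Liu(1988)]{donoho} Donoho, D. L. and R. C. Liu (1988): ``The `automatic' robustness of minimum distance functionals,'' \emph{Annals of Statistics}, 16, 552--586.
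\bibitem[Gupta et al.(2019)]{gupta} Gupta, A., T. Koren, and K. Talwar (2019): ``Better algorithms for stochastic bandits with adversarial corruptions,'' \emph{Conference on Learning Theory}.
\bibitem[Jun et al.(2018)]{jun} Jun, K.-S., L. Li, Y. Ma, and X. Zhu (2018): ``Adversarial attacks on stochastic bandits,'' \emph{Advances in Neural Information Processing Systems}.
\bibitem[Kallenberg(2005)]{kallenberg} Kallenberg, O. (2005): \emph{Probabilistic Symmetries and Invariance Principles}, Springer.
\bibitem[Kock et al.(2020)]{KPV} Kock, A. B., D. Preinerstorfer, and B. Veliyev (2020): ``Functional sequential treatment allocation,'' arXiv:1812.09408, version of July 2020.
\bibitem[Liang and Luo(2023)]{liang} Liang, H. and Z.-Q. Luo (2023): ``A distribution optimization framework for confidence bounds of risk measures,'' arXiv:2306.07059.
\bibitem[Lykouris et al.(2018)]{lykouris} Lykouris, T., V. Mirrokni, and R. Paes Leme (2018): ``Stochastic bandits robust to adversarial corruptions,'' \emph{Symposium on Theory of Computing}.
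\bibitem[Massart(1990)]{massart} Massart, P. (1990): ``The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality,'' \emph{Annals of Probability}, 18, 1269--1283.
\bibitem[R\"uschendorf(2009)]{rusch} R\"uschendorf, L. (2009): ``On the distributional transform, Sklar's theorem, and the empirical copula process,'' \emph{Journal of Statistical Planning and Inference}, 139, 3921--3927.
\bibitem[Tamkin et al.(2019)]{tamkin} Tamkin, A., R. Keramati, C. Dann, and E. Brunskill (2019): ``Distributionally-aware exploration for CVaR bandits,'' \emph{NeurIPS Workshop on Safety and Robustness in Decision Making}.
\bibitem[van der Vaart and Wellner(1996)]{vdvw} van der Vaart, A. W. and J. A. Wellner (1996): \emph{Weak Convergence and Empirical Processes}, Springer.
\bibitem[Wang et al.(2023)]{wang} Wang, K., N. Kallus, and W. Sun (2023): ``Near-minimax-optimal risk-sensitive reinforcement learning with CVaR,'' arXiv:2302.03201.
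\bibitem[Zimmert and Seldin(2021)]{zimmert} Zimmert, J. and Y. Seldin (2021): ``Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits,'' \emph{Journal of Machine Learning Research}, 22(28).
\end{thebibliography}

\appendix

\section{Auxiliary results}

In this appendix, Policy~\ref{pol} may be run with any real-valued measurable index for non-empty records. Empty records keep their indices $\pm\infty$. The quantities $u_i$, $v_i$ and $p_i$ computed for subject $t$ are $\mathcal F_{t-1}$-measurable, and we suppress their dependence on $t$. Let $P_t(i,\ell)$ be the conditional probability, given $\mathcal F_{t-1}$, that the outcome of subject $t$ is appended to record $(i,\ell)$. It equals $p_i$ if $\ell=u_i$, equals $q_{\ell-1}$ if $\ell=v_i\ne u_i$, and vanishes otherwise.

\begin{lemma}\label{lem:alloc}
The policy is well defined. For every subject,
\begin{equation}\label{eq:cross}
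\max_iI_{i,v_i}\le\min_iI_{i,u_i},
\end{equation}
and
\begin{equation}\label{eq:rates}
P_t(i,\ell)\le q_\ell,\qquad P_t(i,v_i)\ge q_{v_i-1},\qquad
\sum_\ell\frac{P_t(i,\ell)}{q_{\ell-1}}\le5,\qquad\sum_{i,\ell}P_t(i,\ell)\le2.
\end{equation}
\end{lemma}

\begin{proof}
Only finitely many records are non-empty, so $L$ exists. The loop in Step~2 starts from $\sum_iq_{u_i}=4^L<1$, and stops at the latest when some $q_{u_i}$ reaches one. The sum is below one before the last iteration and at least one after it. Hence $q_{u_i-1}<p_i\le q_{u_i}$ for all $i$. Together with $q_{v_i-1}\le p_i$ this gives \eqref{eq:rates}.

Let $\lambda$ be the smallest of the maxima computed in the iterations of Step~2. If treatment $i$ was raised at least once, then $I_{i,u_i}$ is one of these maxima. Otherwise $I_{i,u_i}=I_{i,L}=+\infty$. Thus $I_{i,u_i}\ge\lambda$ for all $i$.

Next, let $u_i'$ be the value of $u_i$ just before an iteration whose maximum is $\lambda$. Then $I_{i,u_i'+1}\le\lambda$ for all $i$. Moreover $q_{u_i'}\le p_i$, because $u_i'\le u_i$, with strict inequality for the treatment raised last. So rung $u_i'+1$ is among those considered in Step~4, and $I_{i,v_i}\le\lambda$.
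\end{proof}

Let $X\ge0$ be a random variable with $\P(X>z)=\min(1,2e^{-2z^2})$ for $z\ge0$. Fix $n$ and a record $(i,\ell)$, and let $N$ be its number of entries after subject $n$. We call nonnegative random variables $(X_s,W_s)_{s\in\N}$, defined on an extension of the probability space, \emph{admissible} for this record if
\begin{align}
\E[\varphi(X_s)]&\le\E[\varphi(X)]\quad\text{for all $s$ and all convex non-decreasing $\varphi\ge0$,}\label{eq:admX}\\
\E\Big[\sum_{s=1}^NW_s\Big]&\le4\,\E\Big[\sum_{t=1}^nP_t(i,\ell)c_t\Big].\label{eq:admW}
\end{align}
The next lemma splits the error of a record into a part due to sampling and a part due to perturbations. We write $\vartheta(p)=\arcsin\sqrt p$.

\begin{lemma}\label{lem:record}
For every record $(i,\ell)$ the following statements hold:
\begin{enumerate}
\item There are admissible $(X_s,W_s)$ such that $\|\hat F_s-F^i\|_\infty\le X_s/\sqrt{m_s}+W_s$ for $1\le s\le N$.
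\item If $[a,b]=[0,1]$, there are admissible $(X_s,W_s)$ and random functions $\tilde F_s:[0,1]\to[0,1]$ such that, for $1\le s\le N$,
\[
\int_0^1\big|\vartheta(\tilde F_s(x))-\vartheta(F^i(x))\big|\,dx=\frac{2X_s}{\sqrt{m_s}}
\quad\text{and}\quad\int_0^1|\hat F_s(x)-\tilde F_s(x)|\,dx\le W_s.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V_1,V_2,\ldots$ be i.i.d.\ uniform variables, independent of everything else, and set $\mathcal H_{t}=\sigma(\mathcal F_{t},G_{t+1},V_1,\ldots,V_{t})$. By the assumption on $G_t$, the conditional cdf of $Y_{i,t}$ given $\mathcal H_{t-1}$ is $F_t^i$. The distributional transform
\[
U_t:=(1-V_t)F_t^i(Y_{i,t}-)+V_tF_t^i(Y_{i,t})
\]
is therefore uniform and independent of $\mathcal H_{t-1}$, cf.~\cite{rusch}. It is $\mathcal H_t$-measurable, and for all $x$
\begin{equation}\label{eq:sandwich}
\ind\{U_t<F^i(x)-c_t\}\le\ind\{Y_{i,t}\le x\}\le\ind\{U_t\le F^i(x)+c_t\}.
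\end{equation}
Because $c_t$ is $\mathcal H_{t-1}$-measurable, each of the rotated variables
\[
U_t':=(U_t-c_t)\bmod1\qquad\text{and}\qquad U_t'':=(U_t+c_t)\bmod1
\]
is also uniform and independent of $\mathcal H_{t-1}$.

For $t\le n$, let $A_t\in\mathcal H_{t-1}$ be the event that subject $t$ enters the record. For $t>n$, let $A_t$ be the sure event. Denote by $t_1<t_2<\cdots$ the times at which $A_t$ occurs. These times are finite and predictable. By Doob's optional skipping theorem \citep[Proposition~4.1]{kallenberg}, each of the sequences $(U_{t_r})_r$, $(U'_{t_r})_r$ and $(U''_{t_r})_r$ is i.i.d.\ uniform.

For any sequence $(B_t)$, write $\langle B_t\rangle_s$ for the average of $B_{t_r}$ over $\lfloor s/2\rfloor<r\le s$. A given $r$ enters these averages for $s=r,\ldots,2r-1$ only, each time with weight at most $2/r$. Consequently, if $B_t\ge0$ and $\E[B_t\mid\mathcal H_{t-1}]\le2c_t$, then
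\begin{equation}\label{eq:window}
\E\Big[\sum_{s=1}^N\langle B_t\rangle_s\Big]\le2\,\E\Big[\sum_{t=1}^n\ind_{A_t}B_t\Big]\le4\,\E\Big[\sum_{t=1}^nP_t(i,\ell)c_t\Big].
\end{equation}

For the first statement, take $B_t=\ind\{U_t<c_t\}+\ind\{U_t\ge1-c_t\}$ and $W_s=\langle B_t\rangle_s$. Then \eqref{eq:admW} follows from \eqref{eq:window}. If $B_t=0$, neither rotation wraps around, so \eqref{eq:sandwich} implies
\[
\ind\{U_t''<F^i(x)\}-B_t\le\ind\{Y_{i,t}\le x\}\le\ind\{U_t'\le F^i(x)\}+B_t .
\]
Averaging gives the claimed inequality with
\[
X_s:=\sqrt{m_s}\,\max\Big(\sup_{u\in[0,1]}\big[\langle\ind\{U'_t\le u\}\rangle_s-u\big],\ \sup_{u\in[0,1]}\big[u-\langle\ind\{U''_t<u\}\rangle_s\big]\Big).
\]
This is the maximum of two normalized one-sided Kolmogorov statistics of i.i.d.\ uniform samples. By Theorem~1 in \cite{massart}, each exceeds $z$ with probability at most $e^{-2z^2}$ whenever $e^{-2z^2}\le1/2$. Hence $\P(X_s>z)\le\P(X>z)$ for all $z$, which implies \eqref{eq:admX}.

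For the second statement, take
\[
\tilde F_s(x)=\langle\ind\{U_t\le F^i(x)\}\rangle_s,\qquad B_t=\int_0^1\ind\{|U_t-F^i(x)|\le c_t\}\,dx,\qquad W_s=\langle B_t\rangle_s,
\]
and define $X_s$ by the stated equation. The stated inequality follows from \eqref{eq:sandwich}, and \eqref{eq:admW} from \eqref{eq:window}. By Jensen's inequality, the Kullback-Leibler divergence between Bernoulli distributions with parameters $p'$ and $p$ is at least
\[
-2\log\Big(\sqrt{pp'}+\sqrt{(1-p)(1-p')}\Big)=-2\log\cos\big(\vartheta(p')-\vartheta(p)\big)\ge\big(\vartheta(p')-\vartheta(p)\big)^2 .
\]
Since $m_s\tilde F_s(x)$ is binomial, Chernoff's bound shows that $\frac12\sqrt{m_s}\,|\vartheta(\tilde F_s(x))-\vartheta(F^i(x))|$ exceeds $z$ with probability at most $2e^{-4z^2}$. For each $x$ this variable is thus stochastically smaller than $X$. Its average over $x$ is $X_s$, so Jensen's inequality yields \eqref{eq:admX}.
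\end{proof}

The following lemma contains the main argument. In statements involving $\pm$, both choices of sign are meant.

\begin{lemma}\label{lem:main}
Let $\eps,\sigma,C\ge0$ and $\max_i\Delta_i\le2\eps+\sigma$. Suppose that each record $(i,\ell)$ has admissible $(X_s,W_s)$ such that its index with $s$ entries, $1\le s\le N$, satisfies
\begin{equation}\label{eq:hyp}
\pm\big(I_{i,\ell}-\T(F^i)\big)\le\eps+\sigma\,\frac{(X_s\pm\beta_\ell)^+}{\sqrt{m_s}}+CW_s .
\end{equation}
Then the expected regret of Policy~\ref{pol} is at most $2\eps n+15\sigma\sqrt{Kn}+28\,C\,\E[\Gamma_n]$.
\end{lemma}

\begin{proof}
If $n\le225K$, the claim follows from $\max_i\Delta_i\le2\eps+\sigma$. We therefore assume $h:=n/K>225$, and fix a best treatment $i^*$.

\emph{Step 1: The regret for one subject.} Just before subject $t$ is treated, define
\[
e_t^\pm(i,\ell):=\begin{cases}\big(\pm(I_{i,\ell}-\T(F^i))-\eps\big)^+&\text{if record $(i,\ell)$ is non-empty,}\\ \sigma\,\ind\{\pm\beta_\ell>0\}&\text{if it is empty.}\end{cases}
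\]
These variables are $\mathcal F_{t-1}$-measurable. We claim that for every $i$
\[
\Delta_i\le2\eps+e_t^-(i^*,v_{i^*})+e_t^+(i,u_i).
\]
If $I_{i^*,v_{i^*}}=-\infty$ or $I_{i,u_i}=+\infty$, one of the last two terms equals $\sigma$ and the claim holds. Otherwise, both indices are finite by \eqref{eq:cross}, and \eqref{eq:cross} also gives
\[
\Delta_i\le\big[\T(F^{i^*})-I_{i^*,v_{i^*}}\big]+\big[I_{i,u_i}-\T(F^i)\big].
\]
This proves the claim. Expected regret is thus at most $2\eps n+Q^-+Q^+$, where
\[
Q^-:=\E\Big[\sum_{t=1}^ne_t^-(i^*,v_{i^*})\Big]\qquad\text{and}\qquad Q^+:=\E\Big[\sum_{t=1}^n\sum_ip_i\,e_t^+(i,u_i)\Big].
\]

\emph{Step 2: The contribution of one record.} Put $\psi(\beta):=\E[((X+\beta)^+)^2]$. We show that for every $\rho>0$
\begin{equation}\label{eq:one}
\begin{aligned}
\E\Big[\sum_{t=1}^nP_t(i,\ell)\big(e_t^\pm(i,\ell)-\sigma\rho\big)^+\Big]\le{}&\frac{2\sigma\psi(\pm\beta_\ell)}{\rho}+4C\,\E\Big[\sum_{t=1}^nP_t(i,\ell)c_t\Big]\\
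&+\sigma\,\ind\{\pm\beta_\ell>0\}\min(1,nq_\ell).
\end{aligned}
\end{equation}
On the left we may replace $P_t(i,\ell)$ by the indicator that subject $t$ enters the record. The sum then has exactly one term for each record length $s=0,\ldots,N-1$. The term $s=0$ accounts for the last summand in \eqref{eq:one}, because $\P(N\ge1)\le nq_\ell$ by \eqref{eq:rates}. By \eqref{eq:hyp}, the other terms add up to at most
\[
\sigma\sum_{s=1}^\infty\Big(\frac{X_s\pm\beta_\ell}{\sqrt{m_s}}-\rho\Big)^++C\sum_{s=1}^NW_s .
\]
We now apply \eqref{eq:admX} and \eqref{eq:admW}. Each $m\in\N$ equals $m_s$ for two values of $s$, and for real $z$
\[
\sum_{m=1}^\infty\Big(\frac z{\sqrt m}-\rho\Big)^+\le\int_0^\infty\Big(\frac z{\sqrt x}-\rho\Big)^+dx=\frac{(z^+)^2}{\rho}.
\]
This proves \eqref{eq:one}. Summing it over rungs will produce the constants
\[
\kappa_1:=\sum_{j\ge1}4^{1-j}\psi(\sqrt j),\qquad\kappa_2:=\sum_{j\ge1}4^j\psi(-\sqrt j),\qquad\kappa_3:=\sum_{j\ge1}\psi(-\sqrt j).
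\]

\emph{Step 3: Underestimation of the best treatment.} By the second inequality in \eqref{eq:rates},
\[
e_t^-(i^*,v_{i^*})\le\sigma\rho+\sum_\ell\frac{P_t(i^*,\ell)}{q_{\ell-1}}\big(e_t^-(i^*,\ell)-\sigma\rho\big)^+ .
\]
We have $\sum_\ell\psi(-\beta_\ell)/q_{\ell-1}=K(\kappa_1+\kappa_2)$ and $\sum_{\ell\ge1}1/q_{\ell-1}=4K/3$. Hence \eqref{eq:one} and the third inequality in \eqref{eq:rates} give
\begin{equation}\label{eq:Qminus}
Q^-\le\sigma\Big[n\rho+\frac{2K(\kappa_1+\kappa_2)}{\rho}+\frac{4K}3\Big]+20\,C\,\E[\Gamma_n].
\end{equation}

\emph{Step 4: Overestimation of the assigned treatment.} Let $\rho',\rho''>0$. Set $\rho_\ell=4^{-\ell}\rho'$ for $\ell\le0$, and $\rho_\ell=\rho''$ for $\ell\ge1$. From $p_i\le4^{u_i}/K$ and $\sum_ip_i=1$ we get $\sum_ip_i\rho_{u_i}\le\rho'+\rho''$. Since $p_i=P_t(i,u_i)$, it follows that
\[
\sum_ip_i\,e_t^+(i,u_i)\le\sigma(\rho'+\rho'')+\sum_{i,\ell}P_t(i,\ell)\big(e_t^+(i,\ell)-\sigma\rho_\ell\big)^+ .
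\]
We have $\sum_\ell\psi(\beta_\ell)/\rho_\ell=\kappa_1/\rho'+\kappa_3/\rho''$ and $\sum_{\ell\le0}\min(1,nq_\ell)\le\log_4h+7/3$. Hence \eqref{eq:one} and the last inequality in \eqref{eq:rates} give
\begin{equation}\label{eq:Qplus}
Q^+\le\sigma\Big[n\rho'+\frac{2K\kappa_1}{\rho'}+n\rho''+\frac{2K\kappa_3}{\rho''}+K\Big(\log_4h+\frac73\Big)\Big]+8\,C\,\E[\Gamma_n].
\end{equation}

\emph{Step 5: The constants.} Minimizing \eqref{eq:Qminus} and \eqref{eq:Qplus} over $\rho$, $\rho'$ and $\rho''$ yields
\[
Q^-+Q^+\le\sigma\sqrt{Kn}\,\Big[\sqrt{8(\kappa_1+\kappa_2)}+\sqrt{8\kappa_1}+\sqrt{8\kappa_3}+\frac{\log_4h+11/3}{\sqrt h}\Big]+28\,C\,\E[\Gamma_n].
\]
We have $\E[X^2]=(1+\log2)/2$, and the weights $3\cdot4^{-j}$ form a distribution on $\N$ with mean $4/3$. By Minkowski's inequality,
\[
\kappa_1\le\tfrac43\Big(\sqrt{(1+\log2)/2}+\sqrt{4/3}\Big)^2<5.75 .
\]
For $\beta>0$,
\[
\psi(-\beta)=\int_0^\infty2y\,\P(X>\beta+y)\,dy\le4e^{-2\beta^2}\int_0^\infty ye^{-4\beta y}\,dy=\frac{e^{-2\beta^2}}{4\beta^2}.
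\]
Therefore $\kappa_2\le-\frac14\log(1-4e^{-2})<0.2$ and $\kappa_3\le-\frac14\log(1-e^{-2})<0.04$. The three square roots in the bracket thus sum to less than $14.25$. The last term is decreasing in $h\ge225$ and is below $0.52$ at $h=225$. So the bracket is smaller than $15$.
\end{proof}

\section{Proofs of results in Sections~\ref{sec:upper},~\ref{sec:lower} and~\ref{sec:rank}}

We shall use that the ordinary modulus of continuity $w$ of a function on a convex set satisfies
\begin{equation}\label{eq:subadd}
w(y)\le\lceil y/x\rceil\,w(x)\le(1+y/x)\,w(x)\quad\text{for }x>0\text{ and }y\ge0,
\end{equation}
as is seen by subdividing line segments. This applies to $\omega_\T$, $\omega_1$ and $\omega_2$.

\subsection{Proof of Theorem~\ref{thm:upper} and Remark~\ref{rem:simple}}

Let $x_0=\sqrt{K/n}+2\E[\Gamma_n]/n$. As $\omega$ is concave, nonnegative and non-decreasing, there are $\eps,C\ge0$ such that $\omega(x)\le\eps+Cx$ for all $x\ge0$, with equality at $x_0$. In particular $\max_i\Delta_i\le\eps+C$.

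Consider a record $(i,\ell)$ with $s\ge1$ entries. Put $D=\|\hat F_s-F^i\|_\infty$ and $r=|\beta_\ell|/\sqrt{m_s}$. We claim that
\[
\sup_{G\in\mathscr B}\|G-F^i\|_\infty\le D+r\qquad\text{and}\qquad\inf_{G\in\mathscr B}\|G-F^i\|_\infty\le(D-r)^+ .
\]
The first inequality is the triangle inequality. For the second, let $\eta>0$, choose $F'\in\mathscr E$ with $\|F'-F^i\|_\infty\le\eta$, and set $D'=\|F'-\hat F_s\|_\infty\le D+\eta$. For every rational $\theta\in[0,1]$ with $\theta D'\le r$, the cdf $(1-\theta)\hat F_s+\theta F'$ lies in $\mathscr B$ and is within $(1-\theta)D'+\eta$ of $F^i$. The infimum is therefore at most $(D'-r)^++\eta$, and we let $\eta\to0$.

For either sign of $\beta_\ell$, the claim and \eqref{eq:index} imply
\begin{equation}\label{eq:indexerr}
\pm\big(I_{i,\ell}-\T(F^i)\big)\le\eps+C\big(D\pm\beta_\ell/\sqrt{m_s}\big)^+ .
\end{equation}
By the first part of Lemma~\ref{lem:record}, \eqref{eq:hyp} holds with $\sigma=C$. Lemma~\ref{lem:main} now gives
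\[
\E[R_n(\bar\pi)]\le n(2\eps+15Cx_0)\le15\,n\,\omega(x_0).
\]
This is \eqref{eq:mod}, and \eqref{eq:lip} is the case of a linear modulus. Under Assumption~\ref{as:lip}, the index in Remark~\ref{rem:simple} satisfies \eqref{eq:indexerr} with $\eps=0$, so the same argument applies to it. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix a policy, and let $S_j$ be the number of subjects it assigns to treatment $j$. In the first two parts we may assume that $\T(F)>\T(G)$.

For the first part, let all potential outcomes be independent with cdf $(F+G)/2$. Some $j$ has $\E[S_j]\le n/2$. Take $F^j=F$ and $F^i=G$ for $i\ne j$ as reference cdfs. Then $\Gamma_n=n\|F-G\|_\infty/2\le\gamma$, and expected regret equals $(\T(F)-\T(G))(n-\E[S_j])$.

For the second part, let $\P_0$ be the model in which all potential outcomes are independent with cdf $G$. Choose $j$ such that $S_j$ has expectation at most $n/K$ under $\P_0$, and let $m=\lfloor3n/(2K)\rfloor$. Markov's inequality gives $\P_0(S_j\le m)\ge1/3$. Let $\P_j$ be the model in which treatment $j$ has cdf $F$ instead. We take its outcome cdfs as reference cdfs, so that $\Gamma_n=0$.

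In both models the observations can be generated by giving the $r$-th subject assigned to treatment $i$ the $r$-th element of an i.i.d.\ sequence belonging to that treatment. The event $\{S_j\le m\}$ depends on the sequence of treatment $j$ only through its first $m$ elements. Total variation distance is bounded by $d_H$, and $d_H^2$ is subadditive over products. Hence
\[
\P_j(S_j\le m)\ge\tfrac13-\sqrt m\,d_H(F,G)\ge\tfrac13-\tfrac18\sqrt{3/2}>\tfrac16 .
\]
On this event at least $n-m\ge n/4$ subjects receive an inferior treatment, which proves the second part.

For the third part, let $J_\tau=\tau H_1+(1-\tau)H_2$ and $\delta=|\T(H_1)-\T(H_2)|$. The distribution $J_\tau$ is the image of a Bernoulli distribution with parameter $\tau$ under a fixed Markov kernel. Consequently,
\begin{equation}\label{eq:hell}
d_H(J_\tau,J_{\tau'})\le\big[(\sqrt\tau-\sqrt{\tau'})^2+(\sqrt{1-\tau}-\sqrt{1-\tau'})^2\big]^{1/2}\le|\vartheta(\tau)-\vartheta(\tau')|.
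\end{equation}
Divide the range $[0,\pi/2]$ of $\vartheta(\tau)$ into $k=\lceil4\pi\sqrt{n/K}\rceil\le14\sqrt{n/K}$ equal intervals. Across one of them $\T(J_\tau)$ changes by at least $\delta/k$. By \eqref{eq:hell} the second part applies to its endpoints, so $R^*_{n,K}(\gamma)\ge\delta\sqrt{Kn}/336$.

If $\gamma>0$, put $x=\min(1,\gamma/n)$ and divide the range $[0,1]$ of $\tau$ into $\lceil1/(2x)\rceil\le1/x$ equal intervals. The first part then gives, in the same way, $R^*_{n,K}(\gamma)\ge\delta\min(n,\gamma)/2$. The two bounds together imply $\delta(\sqrt{Kn}+\min(n,\gamma))\le338R^*_{n,K}(\gamma)$. \qed

\subsection{Proof of Corollary~\ref{cor:univ}}

The lower bound in the first statement is the first part of Theorem~\ref{thm:lower}. Let $x=2\gamma/n$. By \eqref{eq:subadd}, the function $y\mapsto(1+y/x)\omega_\T(x)$ is a modulus at any reference cdfs. The proof of Theorem~\ref{thm:upper}, with $\eps=\omega_\T(x)$, $C=\omega_\T(x)/x$ and $x_0\le3x/2$, bounds expected regret by $n(2\eps+15Cx_0)\le25\,n\,\omega_\T(x)$.

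In the second statement, sufficiency follows from \eqref{eq:lip}. For necessity, apply the first part of Theorem~\ref{thm:lower} with $K=2$ and $\gamma=n\|F-G\|_\infty/2$. Letting $n\to\infty$ gives $|\T(F)-\T(G)|\le A\|F-G\|_\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:det}}

The assignment $\pi_t$ is $\mathcal F_{t-1}$-measurable. We may therefore draw $Y_{1,t}$ from $G$ if $\pi_t=1$, and from $F$ otherwise. All other potential outcomes are drawn from $H$. The observations then have the same law as in the i.i.d.\ model with cdfs $G,H,\ldots,H$, so Treatment~1 is assigned $M_n$ times in expectation. Both claims follow, since $c_t\le\ind\{\pi_t=1\}$. \qed

\subsection{Proof of Theorem~\ref{thm:rank}}

Write $z=\sqrt{K/n}$. A distribution with mass $p$ at zero and mass $1-p$ at one has $\T$-value $g(p)$. Two such distributions have supremum distance $|p-p'|$ and, by \eqref{eq:hell}, Hellinger distance at most $|\vartheta(p)-\vartheta(p')|$. The first two parts of Theorem~\ref{thm:lower} and \eqref{eq:subadd} give
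\[
R^*_{n,K}(\gamma)\ge\frac n2\,\omega_2(\gamma/n)\qquad\text{and}\qquad R^*_{n,K}(\gamma)\ge\frac n{24}\,\omega_1(z/8)\ge\frac n{192}\,\omega_1(z),
\]
which imply the lower bound.

For the upper bound, run Policy~\ref{pol} with the index $\T(\hat F_s)+\sigma\beta_\ell/\sqrt{m_s}$, where $\sigma=2\omega_1(z)/z$. Fix $y>\gamma/n$, and set $\eps=\omega_1(z)+\omega_2(y)$ and $C=\omega_2(y)/y$. By \eqref{eq:subadd} we have $\max_i\Delta_i\le\omega_1(\pi/2)\le\eps+\sigma$. By \eqref{eq:subadd} and the second part of Lemma~\ref{lem:record},
\begin{align*}
|\T(\hat F_s)-\T(F^i)|&\le\int_0^1|g(\tilde F_s(x))-g(F^i(x))|\,dx+\int_0^1|g(\hat F_s(x))-g(\tilde F_s(x))|\,dx\\
&\le\eps+\frac{\sigma X_s}{\sqrt{m_s}}+CW_s .
\end{align*}
Thus \eqref{eq:hyp} holds, and Lemma~\ref{lem:main} bounds expected regret by
\[
2\eps n+30\,n\,\omega_1(z)+28\,n\,\omega_2(y)\le32\,n\,[\omega_1(z)+\omega_2(y)].
\]
The policy does not depend on $y$, and $\omega_2$ is continuous because $g$ is. Letting $y\downarrow\gamma/n$ completes the proof. \qed

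\end{document}
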